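\documentclass[11pt]{amsart}

\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Tail Indices Select the Limit of Fast-Slow SDEs]
{Tail Indices Select the Limit of Fast-Slow SDEs with Multiplicative Noise: An Exact Cooling Criterion}
\author{Claude}
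\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the long-time behavior of fast-slow stochastic differential equations with asymptotically linear coefficients, possibly degenerate Brownian noise, and a scale-separation parameter $\eps_t\to0$. Multiplicative noise gives the frozen fast dynamics a tail index $\alpha(x)$ that depends on the slow state. Under an irreducibility condition, a stable equilibrium $x^*$ of the averaged ODE is a possible limit of the slow variable if and only if $\int^\infty\eps_t^{\alpha(x^*)-1}dt<\infty$. For gradient-like averaged dynamics and under a controllability condition, the slow variable converges in probability to the stable equilibrium with the largest tail index, from every initial condition, if and only if $\int^\infty\eps_t^{\alpha_2-1}dt=\infty$, where $\alpha_2$ is the second largest index. This is a counterpart of Hajek's annealing theorem in which the critical schedules are polynomial and energy barriers play no role. As an application, a heavy ball method with random friction finds the global minimum of a Morse loss under the fixed schedule $\eps_t=(1+t)^{-1/2}$.
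\end{abstract}

\maketitle

\section{Introduction}

A slowly moving state driven by a rapidly fluctuating one is the common structure of stochastic climate models, momentum methods, and two-time-scale learning algorithms. We study it in the form of the \emph{fast-slow SDE}
\begin{align}\label{eq:fs}
\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\frac1{\eps_t}g(X_t,Y_t)\,dt+\frac1{\sqrt{\eps_t}}\sum_{k=1}^n\sigma_k(X_t,Y_t)\,dW^k_t
\end{cases}
\end{align}
on $\R^{d_1}\times\R^{d_2}$, with independent scalar Brownian motions $W^1,\dots,W^n$. Suppose that the \emph{frozen SDE}
\begin{align}\label{eq:frozen}
d\hat Y^{x,y}_t=g(x,\hat Y^{x,y}_t)\,dt+\sum_k\sigma_k(x,\hat Y^{x,y}_t)\,dW^k_t,\qquad \hat Y_0^{x,y}=y,
\end{align}
is ergodic with invariant distribution $\mu_x$. The averaging principle of Khasminskii \cite{Kha68} then says that, for small $\eps$ and on bounded time intervals, $X$ stays near the solution $\mathbf x_t(x)$ of the \emph{averaged ODE}
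\begin{align}\label{eq:ode}
\dot{\mathbf x}_t=\bar f(\mathbf x_t),\quad \mathbf x_0=x,\qquad\text{where }\ \bar f(x)=\int f(x,y)\,\mu_x(dy).
\end{align}

Kassing and Miwa \cite{KM26} recently proved such a principle for a decaying parameter $\eps_t$ and degenerate noise. If the fast variable is $p$-dissipative and $\eps_t=O(t^{-q})$ with $q>2/p$, they show that $X$ is an asymptotic pseudo-trajectory of \eqref{eq:ode}, so that the ODE method \cite{Ben99} applies. This does not distinguish between the stable equilibria of \eqref{eq:ode}, and it does not cover slower schedules, which are the cheaper ones to simulate. We ask where $X_t$ goes for a given schedule.

For light-tailed fluctuations, the answer is expected from large deviation theory \cite{FW12,Kif09,Puh16}. Transitions between equilibria take exponentially long in $1/\eps$, and selecting one of them requires a logarithmic schedule adapted to the barrier heights, as in Hajek's theorem on simulated annealing \cite{Haj88,HKS89}. However, dissipativity allows $\sigma_k$ to grow linearly in $y$. Then $\mu_x$ typically has a power tail with some index $\alpha(x)$ \cite{Kes73,GL16}, an effect that is well documented for stochastic gradient descent \cite{GSZ21}. Heuristically, the fast variable makes $1/\eps$ attempts per unit time to reach the size $1/\eps$, and each succeeds with probability $\eps^{\alpha(x)}$. Such a \emph{burst} displaces the slow variable by an amount of order one. We prove that bursts decide the long-time behavior, and that only the values of $\alpha$ at the stable equilibria matter.

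The closest earlier results concern equations that are forced directly by heavy-tailed noise with a constant index; see \cite{IP08,WR26} for exit times and metastability. For one-dimensional stable forcing, Pavlyukevich \cite{Pav08} found a slow and a fast regime of polynomial cooling, neither of which singles out the global minimum. The idea of optimizing by means of a state-dependent index is also his: in \cite{Pav07} he proposed it for L\'evy flights and tested it numerically. A different route to algebraic rates, through state-dependent Gaussian noise, is taken in \cite{ERY22}. Large deviations for sums of Kesten processes, without feedback from a slow variable, are obtained in \cite{BDMZ13,CRZ24}. Polynomial metastable time scales also occur for diffusions near invariant surfaces \cite{FK23,KL26}. In \eqref{eq:fs} the noise is Brownian, the heavy tail is produced by the dynamics, and its index changes while a burst is under way. We are not aware of an exact cooling criterion in a setting with a state-dependent index.

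We work under the following assumptions.

\begin{assumption}\label{assu:coeff}
The coefficients satisfy the following conditions.
\begin{enumerate}
\item[(i)] There are matrix-valued functions $F,A,B_1,\dots,B_n$ on $\R^{d_1}$ such that these functions and the remainders
\[
f(x,y)-F(x)y,\qquad g(x,y)-A(x)y,\qquad \sigma_k(x,y)-B_k(x)y
\]
are bounded and have bounded continuous derivatives up to order three.
\item[(ii)] The fast variable is $2$-dissipative: there is $\beta>0$ such that for all $x,y,y'$
\[
\langle y-y',g(x,y)-g(x,y')\rangle+\frac12\sum_k|\sigma_k(x,y)-\sigma_k(x,y')|^2\le-\beta|y-y'|^2 .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{assu:eps}
The function $\eps\colon[0,\infty)\to(0,1]$ is continuously differentiable and $-C_0\eps_t\le\dot\eps_t\le0$ for a fixed constant $C_0$. We call such a function a \emph{schedule}.
\end{assumption}

Both assumptions are in force throughout. They imply that \eqref{eq:fs} has a unique global solution with finite moments, that $\mu_x$ exists and is unique, and that $\bar f$ is bounded and Lipschitz; see Section~\ref{sec:corr}. A zero $x^*$ of $\bar f$ is \emph{hyperbolic} if $\bar f$ is differentiable at $x^*$ and $D\bar f(x^*)$ has no eigenvalue on the imaginary axis. It is a \emph{sink} if all eigenvalues have negative real part.

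Let $\mathbf M^x_t$ solve the matrix equation $d\mathbf M=A(x)\mathbf M\,dt+\sum_kB_k(x)\mathbf M\,dW^k$ with $\mathbf M_0=I$, and set
\[
\Lambda_x(p)=\lim_{t\to\infty}\frac1t\log\E|\mathbf M^x_t|^p,\qquad \alpha(x)=\sup\{p>0:\Lambda_x(p)<0\}.
\]
The function $\Lambda_x$ is convex, $\Lambda_x(0)=0$, and dissipativity gives $\Lambda_x(2)\le-2\beta$. Hence $\alpha(x)>2$. If $\alpha(x)$ is finite, then $\Lambda_x$ is negative on $(0,\alpha(x))$, zero at $\alpha(x)$, and positive beyond.

\begin{definition}\label{def:burst}
A point $x$ is \emph{bursting} if $\alpha(x)<\infty$, $F(x)\neq0$, the support of $\mu_x$ is unbounded, and $A(x),B_1(x),\dots,B_n(x)$ have no common invariant subspace other than $\{0\}$ and $\R^{d_2}$.
\end{definition}

No ellipticity or H\"ormander condition is involved. At a bursting point, $\alpha(x)$ is the tail index of $\mu_x$, in the sense that the moment of order $p>0$ is finite exactly for $p<\alpha(x)$; see Lemma~\ref{lem:w}. Our first result decides which sinks are possible limits.

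\begin{theorem}\label{th:local}
Let $x^*$ be a bursting sink and let $\eps_t\to0$.
\begin{enumerate}
\item[(i)] If $\int_0^\infty\eps_t^{\alpha(x^*)-1}dt=\infty$, then $\P(X_t\to x^*)=0$ for every initial condition.
\item[(ii)] If $\int_0^\infty\eps_t^{\alpha(x^*)-1}dt<\infty$, then $\P(X_t\to x^*)>0$ for some initial condition. For the solution started in $(x,y)$ at time $t_0$, this probability tends to one as $t_0\to\infty$, $x\to x^*$ and $\eps_{t_0}y\to0$.
\end{enumerate}
\end{theorem}

For the global result, the averaged ODE should be gradient-like, and bursts should be able to connect its basins.

\begin{assumption}\label{assu:global}
The following conditions hold.
\begin{enumerate}
\item[(i)] The ODE \eqref{eq:ode} has finitely many equilibria, all hyperbolic, and some continuous function $L$ decreases strictly along every non-constant solution. Moreover, $\langle x,\bar f(x)\rangle\le-c_0|x|$ for some $c_0>0$ and all large $|x|$.
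\item[(ii)] For every $x$, the group generated by the matrices $e^{sB_k(x)}$, $s\in\R$, $k\le n$, acts transitively on $\R^{d_2}\setminus\{0\}$.
\item[(iii)] Any two points of $\R^{d_1}$ can be joined by finitely many pieces of integral curves of the fields $x\mapsto F(x)v$, $v\in\R^{d_2}$. At an equilibrium that is not a sink, the range of $F$ is not contained in the stable subspace.
\item[(iv)] At every equilibrium $x^*$, the support of $\mu_{x^*}$ is unbounded.
\end{enumerate}
\end{assumption}

Condition (ii) holds if $d_2\ge2$ and the Lie algebra generated by the $B_k(x)$ contains all traceless matrices. Two matrices suffice for this in any dimension, so the noise can be highly degenerate. Condition (iii) holds if $F(x)$ is onto for all $x$, and (iv) holds if one of the fields $\sigma_k(x^*,\cdot)$ is a non-zero constant. Under Assumption~\ref{assu:global}, all equilibria are bursting; see Lemma~\ref{lem:control}. Let $\cS$ be the set of sinks, and put
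\[
\cS_{\max}=\operatorname*{arg\,max}_{x\in\cS}\alpha(x),\qquad
\cT=\Big\{x\in\cS:\int_0^\infty\eps_t^{\alpha(x)-1}\,dt<\infty\Big\}.
\]
The following selection principle is our main result.

\begin{theorem}\label{th:global}
Let Assumption~\ref{assu:global} hold, let $\eps_t\to0$ and $\int_0^\infty\eps_t\,dt=\infty$. For every initial condition, the following holds.
\begin{enumerate}
\item[(i)] If $\cT\ne\emptyset$, then $X_t$ converges almost surely to a point of $\cT$.
\item[(ii)] If $\cT=\emptyset$, then almost surely every point of $\R^{d_1}$ is a limit point of $X_t$ as $t\to\infty$. Nevertheless,
\[
\operatorname{dist}(X_t,\cS_{\max})\to0\quad\text{in probability},
\]
and $\liminf_{t\to\infty}\P(|X_t-x^*|<r)>0$ for all $x^*\in\cS_{\max}$ and $r>0$.
\end{enumerate}
\end{theorem}

In the excluded case $\int_0^\infty\eps_t\,dt<\infty$ there is no selection: since $\alpha>2$, every sink is a possible limit by Theorem~\ref{th:local}.

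\section{Cooling Schedules and Transition Times of the Slow Variable}

The two theorems combine into a necessary and sufficient condition of Hajek's type.

\begin{corollary}\label{cor:hajek}
Let Assumption~\ref{assu:global} hold and let $\eps_t\to0$. Suppose that there are sinks $x_1,\dots,x_N$, $N\ge2$, and no others, with indices $\alpha_1>\alpha_2\ge\dots\ge\alpha_N$. Then $X_t\to x_1$ in probability for every initial condition if and only if
\[
\int_0^\infty\eps_t^{\alpha_2-1}\,dt=\infty .
\]
In this case, the convergence is almost sure if and only if $\int_0^\infty\eps_t^{\alpha_1-1}dt<\infty$.
\end{corollary}

\begin{proof}
If the displayed integral is finite, apply Theorem~\ref{th:local}(ii) to $x_2$. If it is infinite, then $\int_0^\infty\eps_t\,dt=\infty$ and $\cT\subset\{x_1\}$, so Theorem~\ref{th:global} applies.
\end{proof}

For $\eps_t=(1+t)^{-q}$, there are therefore three regimes. If $0<q\le1/(\alpha_1-1)$, the paths are dense but $X_t\to x_1$ in probability. If $1/(\alpha_1-1)<q\le1/(\alpha_2-1)$, then $X_t\to x_1$ almost surely. For larger $q$, other sinks can capture the process.

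The proofs also give the exact order of transition times for constant $\eps$. Up to constants, leaving a small ball takes as long as reaching another well.

\begin{corollary}\label{cor:kramers}
Let Assumption~\ref{assu:global} hold and let $\eps_t\equiv\eps$. Let $U$ be an open neighborhood of a sink $x^*$ such that $\overline U\neq\R^{d_1}$ and $\overline U$ contains no other sink. For a fixed initial condition $(x^*,y)$, there are $c,C>0$ such that the exit time $\tau$ of $X$ from $U$ satisfies, for small $\eps$,
\[
c\,\eps^{1-\alpha(x^*)}\le\E[\tau]\le C\eps^{1-\alpha(x^*)}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:exit} below, $\P(\tau\le c\,\eps^{1-\alpha(x^*)})\le1/2$ for small $c$ and $\eps$. The upper bound is Proposition~\ref{prop:hit} with $a=\alpha(x^*)$ and $O=(\R^{d_1}\setminus\overline U)\times\R^{d_2}$.
\end{proof}

\begin{remark}
If the fast variable is $p$-dissipative with $p\ge2$, then $\alpha(x)>p$ and hence $1/(\alpha(x)-1)<2/p$ for all $x$. So selection takes place entirely outside the range $q>2/p$ of \cite[Corollary~2.2]{KM26}. The global Lipschitz condition of \cite{KM26} forces $F$, $A$ and $B_k$ to be constant. In that case $\cS_{\max}=\cS$, and Theorem~\ref{th:global}(ii) shows that every sink keeps a positive share of the probability, however slowly one cools.
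\end{remark}

\begin{remark}
We do not identify the prefactor in Corollary~\ref{cor:kramers}, nor the limiting weights of sinks that tie for the largest index. Assumption~\ref{assu:global}(ii) requires $d_2\ge2$, whereas Theorem~\ref{th:local} also covers a scalar fast variable.
\end{remark}

\section{Applications}

In the two examples below the index can be computed. In both, $d=d_2\ge2$, $W$ is a $d$-dimensional Brownian motion, and $\mathbf W$ is an independent $d\times d$ matrix of independent Brownian motions.

\subsection*{Heavy ball method with random friction}
Let $L\colon\R^d\to\R$ be a Morse function with bounded continuous derivatives of orders one to four, such that $\langle x,\nabla L(x)\rangle\ge c_0|x|$ for large $|x|$. Let $\kappa\in C_b^3(\R^d)$ be positive with $\sup\kappa^2<2/d$, and put $\varsigma=(1-\kappa^2d/2)^{1/2}$. Consider $dX_t=Y_t\,dt$ and
\[
dY_t=-\frac1{\eps_t}\big(\nabla L(X_t)+Y_t\big)dt+\frac1{\sqrt{\eps_t}}\Big(\kappa(X_t)\,d\mathbf W_t\,\big(\nabla L(X_t)+Y_t\big)+\varsigma(X_t)\,dW_t\Big).
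\]
Assumptions~\ref{assu:coeff} and~\ref{assu:global} hold with $F=I$, and It\^o's formula for $|y|^p$ gives
\[
\Lambda_x(p)=p\Big(-1+\frac{\kappa(x)^2}{2}(d+p-2)\Big),\qquad \alpha(x)=2-d+\frac2{\kappa(x)^2}.
\]
The stationary frozen process has mean $-\nabla L(x)$ and autocovariance $\frac12e^{-|t|}I$, whatever $\kappa$ is. So neither the averaged ODE, which is the gradient flow, nor the covariance of the Gaussian fluctuations depends on $\kappa$. Yet by Corollary~\ref{cor:hajek}, \emph{any prescribed local minimizer} becomes the almost sure limit for a suitable $\kappa$ and a polynomial schedule.

To optimize globally, fix a strictly decreasing $k\in C^3_b(\R)$ with values in $(\frac12,1)$ and take $\kappa^2=2/(d+k(L))$. Then $\alpha=2+k(L)<3$. By Theorem~\ref{th:global}(ii), the schedule $\eps_t=(1+t)^{-1/2}$ gives
\[
\operatorname{dist}(X_t,\operatorname{arg\,min}L)\to0\quad\text{in probability}
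\]
for every loss $L$ as above, with no knowledge of its barriers or its minimal value. If a level $\ell>\min L$ is known, then by Theorem~\ref{th:global}(i) the exponent $q=1/(1+k(\ell))$ gives almost sure convergence to a local minimizer with loss below $\ell$. These statements are asymptotic, and we make no claim about the dependence on the dimension.

\subsection*{Learning with an inner regression}
Suppose that the slow update $f(x,y)=b(x)+F(x)y$ is affine in a regression parameter, as for an actor with a linear critic. Let the regression have true parameter $y^*(x)$, Gaussian features of covariance $s(x)I$, and unit label noise. The diffusion with the drift and covariance of stochastic gradient descent at learning rate $\eta$ is
\[
d\hat Y=-s(x)(\hat Y-y^*(x))\,dt+\sqrt{\eta/2}\,s(x)\,d(\mathbf W+\mathbf W^\top)(\hat Y-y^*(x))+\sqrt{\eta s(x)}\,dW .
\]
Take this as the frozen SDE, with $b,F,y^*,s\in C_b^3$, $\inf s>0$ and $\eta(d+1)\sup s<2$. Then Assumption~\ref{assu:coeff} and Assumption~\ref{assu:global}(ii),(iv) hold, and
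\[
\alpha(x)=\frac1{\eta s(x)}+\frac{3-d}2 .
\]
If $\bar f=b+Fy^*$ and $F$ satisfy (i) and (iii), slow schedules select the sinks with the smallest curvature $s(x)$. The limit is thus determined by the flatness of the inner problem, and not by the value of any outer objective.

\section{Proof of the main results}

We set $Z_t=\eps_tY_t$ and call $(X_t,Z_t)$ the \emph{state}. For functions of $(t,x,y)$ we abbreviate $\eps=\eps_t$ and $z=\eps y$. The generators of \eqref{eq:frozen} and \eqref{eq:fs} are denoted by $\cL_x$ and
\[
\cG=\partial_t+\langle f,\nabla_x\rangle+\eps^{-1}\cL_x .
\]
On the fast time scale, the state is close to a solution of the \emph{burst SDE}
\begin{align}\label{eq:burst}
d\mathsf X=F(\mathsf X)\mathsf Z\,ds,\qquad d\mathsf Z=A(\mathsf X)\mathsf Z\,ds+\sum_kB_k(\mathsf X)\mathsf Z\,dW^k ;
\end{align}
see Lemma~\ref{lem:approx}. Constants $c,C>0$ may change from line to line and depend on the schedule only through $C_0$. A time shift of a schedule is again a schedule. Hence, by the strong Markov property, every estimate proved for small $\eps_0$ can be applied at all late stopping times.

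Near a hyperbolic equilibrium $x^*$ we use affine coordinates $x=(x_u,x_s)$ in which $x^*=0$, $D\bar f(0)=\operatorname{diag}(J_u,J_s)$, and
\[
\langle x_u,J_ux_u\rangle\ge2\lambda|x_u|^2,\qquad\langle x_s,J_sx_s\rangle\le-2\lambda|x_s|^2
\]
for some $\lambda>0$. We write $N_r=N_r(x^*)=\{(x,z):|x|^2+|z|^2<r^2\}$ and let $\tau_r$ be the exit time of the state from $N_r$. Both theorems rest on the following test functions, which are constructed in Section~\ref{sec:barrier}.

\begin{proposition}\label{prop:barrier}
Let $x^*$ be a hyperbolic equilibrium. There is $r_0>0$ such that the following bounds hold on $\overline{N_{r_0}}$ whenever $\eps_0$ is small.
\begin{enumerate}
\item[(a)] Let $x^*$ be a bursting sink, $\alpha=\alpha(x^*)$ and $m=2\alpha+2$. There are functions $V^+$, $V^-$ and $R\ge0$ with
\begin{gather*}
\cG V^+\le C\eps^{\alpha-1}-cR^m,\qquad \cG V^-\ge c\,\eps^{\alpha-1},\\
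\big|V^\pm\mp|x|^m\big|\le C(|z|+\eps^{3/4}),\qquad V^+\ge R^m,\qquad |x|+|z|\le C(R+\eps^{3/4}).
\end{gather*}
\item[(b)] Let Assumption~\ref{assu:global} hold and let $x^*$ not be a sink. There are a function $V$ and a quadratic form $Q$ with
\[
\cG V\ge c\,\eps,\qquad |V-Q(x)|\le C(|z|+\eps^{3/4}),\qquad\langle\nabla Q(x),\bar f(x)\rangle\ge c|x|^2 .
\]
\end{enumerate}
The functions $V^\pm$ and $V$ are $C^1$ in $(t,x)$ and $C^2$ in $y$.
\end{proposition}

In case (a), let $r'<r\le r_0$ and start in $\overline{N_{r'}}$. We have $V^+\ge0$, and $r^m\le C(V^++\eps^{3/4})$ on $\partial N_r$. It\^o's formula up to time $\tau_r\wedge t$ therefore gives
\begin{align}\label{eq:exit}
\P(\tau_r\le t)\le Cr^{-m}\Big(r'+\eps_0^{3/4}+\int_0^t\eps_s^{\alpha-1}\,ds\Big).
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Write $\alpha=\alpha(x^*)$ and $\tau=\tau_{r_0}$.

(i): Since $V^-$ is bounded, $\E\int_0^\tau\eps_t^{\alpha-1}dt\le C$ if $\eps_0$ is small, so $\tau<\infty$. Hence the state is almost surely outside $N_{r_0}$ at arbitrarily late times. On the event $\Omega_0=\{X_t\to x^*\}$ this means $\limsup|Z_t|\ge r_0$. On the other hand, $\liminf|Z_t|=0$ by \eqref{eq:second} and Fatou's lemma. So on $\Omega_0$ the state accumulates at the compact set $\Gamma=\{x^*\}\times\{|z|=r_0/2\}$.

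Start \eqref{eq:burst} in $(x^*,z)\in\Gamma$. If $\mathsf X$ were almost surely constant, we would have $F(x^*)\mathbf M_s^{x^*}z=0$ for all $s$, contrary to Lemma~\ref{lem:eigen}(ii). By Lemma~\ref{lem:approx} and compactness, there is $\eta>0$ with the following property. Whenever the state is within distance $\eta$ of $\Gamma$ at a late time, $X$ subsequently leaves the closed $\eta$-ball around $x^*$ with conditional probability at least $\eta$. Let $\Omega_j$, $j\ge1$, be the event that $X$ stays in this ball from time $j$ on. On $\Omega_0$ we get $\liminf_t\P(\Omega_j\mid\mathcal F_t)\le1-\eta$, where $(\mathcal F_t)$ is the Brownian filtration. L\'evy's zero-one law yields $\P(\Omega_0\cap\Omega_j)=0$ for all $j$, and so $\P(\Omega_0)=0$.

(ii): Shift time by $t_0$. By \eqref{eq:exit}, $\P(\tau=\infty)\to1$ in the stated limit. The process
\[
V^+_{t\wedge\tau}+C\int_{t\wedge\tau}^\infty\eps_s^{\alpha-1}ds+c\int_0^{t\wedge\tau}R_s^m\,ds
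\]
is a non-negative supermartingale. Thus, on $\{\tau=\infty\}$, $V_t^+$ converges and $\liminf R_t=0$. Along times at which $R_t\to0$, the state tends to $(x^*,0)$ and $V_t^+$ tends to $0$. Hence $R_t^m\le V_t^+\to0$, and $X_t\to x^*$.

Finally, fix a large $t_0$. The Stratonovich drift of \eqref{eq:fs} has linear growth, so its integral curve through $(x^*,0)$ at time $t_0$ extends back to time $0$. Start the SDE at the initial point of this curve. By the support theorem (see Section~\ref{sec:control}), the solution is near $(x^*,0)$ at time $t_0$ with positive probability.
\end{proof}

Next, we bound global hitting times. Let $\cK$ be the compact set of states from Lemma~\ref{lem:rec}. For $a\ge2$, we measure time with the clock $\Theta(t)=\int_0^t\eps_s^{a-1}ds$. Note that $\dot\Theta\le1$.

\begin{proposition}\label{prop:hit}
Let Assumption~\ref{assu:global} hold and let $a\ge2$. Let $O$ be a non-empty open set of states that contains $(x^*,0)$ for every sink $x^*$ with $\alpha(x^*)>a$. There is a constant $C_O$ such that the hitting time $T_O$ of $O$ satisfies $\E[\Theta(T_O)]\le C_O$ for all initial states in $\cK$ and all schedules with $\Theta(\infty)=\infty$ and $\eps_0\le1/C_O$.
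\end{proposition}

\begin{proof}
Call a set of states \emph{good} if there is $M\ge1$ such that $\P(\Theta(T_O)\le M)\ge1/M$ for all initial states in the set and all schedules with $\Theta(\infty)=\infty$ and $\eps_0\le1/M$. Call a point good if it has a good neighborhood. The good points form an open set containing $O$, and compact sets of good points are good. By the strong Markov property, a point is good if, from a neighborhood of it and for small $\eps_0$, some good set is reached in bounded $\Theta$-time with probability bounded below. We first show that all points are good.

\underline{Step 1: Reduction to an equilibrium.}
By Lemmas~\ref{lem:control}(ii) and~\ref{lem:approx}, all points with $z\ne0$ are good. By Lemma~\ref{lem:approx}, the closed set $\cB=\{x:(x,0)\text{ is not good}\}$ is forward invariant under \eqref{eq:ode}. Suppose that $\cB\neq\emptyset$. By LaSalle's principle, every solution of \eqref{eq:ode} converges to an equilibrium. Hence $L$ attains its minimum over $\cB$, and it does so only at equilibria. Let $x^*$ be such a minimizer.

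Since $(x^*,0)\notin O$, either $x^*$ is a sink with $\alpha(x^*)\le a$, or it is not a sink. In the first case put $V=V^-$ and $Q(x)=-|x|^m$. In the second, take $V$ and $Q$ from Proposition~\ref{prop:barrier}(b). In both cases, on $\overline{N_{r_0}}$,
\begin{align}\label{eq:V}
\cG V\ge c\,\dot\Theta,\qquad|V|\le C_1,\qquad|V-Q(x)|\le C_1(|z|+\eps^{3/4}).
\end{align}

We claim that $Q<0$ on $\cB\cap\{|x|=r\}$ for small $r$. This is clear for a sink. Otherwise, suppose that $x_j\in\cB\setminus\{0\}$, $x_j\to0$ and $Q(x_j)\ge0$. Inside the ball $\{|x|\le r_0\}$, the form $Q$ increases strictly along the solution from $x_j$, and $0$ is the only equilibrium. So this solution reaches the sphere $\{|x|=r_0\}$. A limit of the hitting points lies in $\cB$, is not an equilibrium, and has $L$-value at most $L(x^*)$. This contradicts the choice of $x^*$.

\underline{Step 2: Escape from the equilibrium.}
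Fix such an $r$, and $\theta>0$ with $Q\le-3\theta$ on $\cB\cap\{|x|=r\}$. The compact set
\[
D=\{(x,z)\in\partial N_r:Q(x)+C_1|z|\ge-2\theta\}
\]
consists of good points. If $\eps_0$ is small, then $V\le-\theta$ on $\partial N_r\setminus D$, and $V\ge-\theta/2$ on a fixed neighborhood of $(x^*,0)$. Start in this neighborhood. By \eqref{eq:V}, $\E[\Theta(\tau_r)]\le2C_1/c$. In particular $\tau_r<\infty$, and optional stopping gives
\[
-\theta/2\le\E[V_{\tau_r}]\le-\theta+(C_1+\theta)\,\P\big((X_{\tau_r},Z_{\tau_r})\in D\big).
\]
Together with Markov's inequality for $\Theta(\tau_r)$, this shows that $(x^*,0)$ is good. This is a contradiction, so $\cB=\emptyset$.

\underline{Step 3: Repeated attempts.}
We now know that $\cK$ is good, with some constant $M$. An attempt starts at a time $s$ at which the state is in $\cK$. It runs until the time $t$ with $\Theta(t)=\Theta(s)+M$, and then until the next visit to $\cK$. Monotonicity gives $\eps_t^{a-1}(t-s)\le M$. So by Lemma~\ref{lem:rec}, the conditional expectation of the $\Theta$-length of an attempt is at most
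\[
M+C\eps_t^{a-1}(1+t-s)\le C(1+M).
\]
Each attempt hits $O$ with conditional probability at least $1/M$. Summing over the attempts gives $\E[\Theta(T_O)]\le CM(1+M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
By Lemma~\ref{lem:rec}, $\cK$ is almost surely visited at arbitrarily late times. The same then holds for every set $O$ as in Proposition~\ref{prop:hit}, provided that $\Theta(\infty)=\infty$.

(i): Let $a$ be the maximum of $2$ and the indices of the sinks outside $\cT$. Then $\Theta(\infty)=\infty$. Take $O=\bigcup_{x^*\in\cT}N_{r'}(x^*)$ with small $r'$. By Theorem~\ref{th:local}(ii), at every late visit to $O$ the conditional probability of converging to a point of $\cT$ is at least $1/2$. L\'evy's zero-one law gives the claim.

(ii): Let $\alpha_1=\max_\cS\alpha$. Now $\Theta(\infty)=\infty$ for all $a\in[2,\alpha_1]$. Taking $a=\alpha_1$ and letting $O$ run through a countable base of the topology proves the first assertion.

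For the second, let $a<\alpha_1$ be the maximum of $2$ and the indices of the sinks outside $\cS_{\max}$. Fix small $r'<r$, a number $M\ge1$, and $O=\bigcup_{x^*\in\cS_{\max}}N_{r'}(x^*)$. For large $t$, define $s$ by $\Theta(t)-\Theta(s)=2M$, so that $s\to\infty$ as $t\to\infty$. Apply Lemma~\ref{lem:rec} from a fixed late time on. It shows that $\cK$ is visited during $[s,s+M]$, except with probability $CM^{-\nu}$, where $C$ may now depend on the given schedule and initial condition. After this visit, $O$ is hit by time $t$, except with probability $C_O/M$. From then on we use \eqref{eq:exit}. Altogether,
\[
\P\Big((X_t,Z_t)\notin\bigcup_{x^*\in\cS_{\max}}N_r(x^*)\Big)\le\frac C{M^{\nu}}+\frac{C_O}M+\frac{C}{r^{m}}\big(r'+\eps_s^{3/4}+2M\eps_s^{\alpha_1-a}\big).
\]
Let $t\to\infty$, then $M\to\infty$, and then $r'\to0$.

For the third assertion, take $a=\alpha_1$ and fix $x^*\in\cS_{\max}$ and a small $r$. Choose $r',\eta>0$ such that the right-hand side of \eqref{eq:exit} is at most $1/2$ when $\eps_0$ is small and the integral is at most $2\eta$. Define $s<s'<t$ by $\Theta(s')-\Theta(s)=\Theta(t)-\Theta(s')=\eta$. By the second assertion and \eqref{eq:second}, with probability tending to one the state at time $s$ is within $o(1)$ of $(x^\circ,0)$ for some $x^\circ\in\cS_{\max}$. We condition on such a state and use the function $V^-$ at $x^\circ$.

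Choose $\rho,\theta>0$ such that, at late times, $V^-\le-\theta$ on the part of $\partial N_{r_0}(x^\circ)$ outside $D=\partial N_{r_0}(x^\circ)\cap\{|z|\ge\rho\}$. Let $p_1$, $p_2$, $p_3$ be the probabilities that, during $[s,s']$, the state exits $N_{r_0}(x^\circ)$ through $D$, exits elsewhere, or does not exit. Since $V^-\le C(|z|+\eps^{3/4})$ and $\E|Z_{s'}|=o(1)$ by \eqref{eq:second}, It\^o's formula yields
\[
c\,\eta\,p_3\le Cp_1-\theta p_2+o(1).
\]
As $p_1+p_2+p_3=1$, the probability $p_1$ is bounded below. By Lemmas~\ref{lem:control}(ii) and~\ref{lem:approx} and compactness, the state moves from $D$ to $N_{r'}(x^*)$ in bounded time with probability bounded below. This happens before time $t$, because $t-s'\to\infty$. The state then remains in $N_r(x^*)$ until time $t$ with probability at least $1/2$.
\end{proof}

\section{Auxiliary Results}

We first construct a corrector for the slow variable and homogeneous test functions for the fast one. Then we collect the consequences of Assumption~\ref{assu:global}, prove Proposition~\ref{prop:barrier}, and finish with the approximation and recurrence estimates.

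\subsection{The frozen equation and a finite-horizon corrector}\label{sec:corr}
Dissipativity gives $\cL_x|y|^2\le C-\beta|y|^2$. Consequently,
\begin{align}\label{eq:second}
\cG|z|^2\le\eps(C-\beta|y|^2),\qquad \E|Y_t|^2\le|Y_0|^2+C .
\end{align}
As in \cite[Section~5.1]{KM26}, It\^o's formula shows that
\[
\|\hat Y_t^{x,y}-\hat Y_t^{x,y'}\|_{L^2}\le e^{-\beta t}|y-y'|,\qquad\|\hat Y^{x,y}_t\|_{L^2}\le C+e^{-\beta t}|y| .
\]
So the semigroup $P_t^x$ of \eqref{eq:frozen} has a unique invariant distribution $\mu_x$, and
\begin{align}\label{eq:mix}
|P^x_t\psi(y)-\mu_x(\psi)|\le C\operatorname{Lip}(\psi)\,e^{-\beta t}(1+|y|).
\end{align}
The function $\Delta(t)=\E|\hat Y_t^{x,y}-\hat Y_t^{x',y}|^2$ satisfies $\dot\Delta\le-\beta\Delta+C|x-x'|^2(1+e^{-2\beta t}|y|^2)$, by dissipativity and Young's inequality. Hence $\Delta(t)\le C|x-x'|^2(1+e^{-\beta t}|y|^2)$.

Put $u(t,x,y)=\E f(x,\hat Y^{x,y}_t)$. By the standard finite-time theory \cite[Sections~2.8 and~2.9]{Kry80}, which needs no ellipticity, $u$ is $C^1$ in $(t,x)$ and $C^2$ in $y$, with jointly continuous derivatives, and $\partial_tu=\cL_xu$. The estimates above give
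\begin{align}\label{eq:u}
\begin{gathered}
|u|+|D_xu|\le C(1+e^{-\beta t/2}|y|),\qquad|D_yu|\le Ce^{-\beta t},\\
|u-\bar f(x)|\le Ce^{-\beta t}(1+|y|).
\end{gathered}
\end{align}
In particular, $\bar f$ is bounded and Lipschitz. Our $x$-derivatives are unbounded, so the regularity results of \cite{KM26} for the Poisson corrector do not apply. We cut its defining integral off instead, and set
\[
\ell=\beta^{-1}\log(1/\eps),\qquad\Phi_\eps(x,y)=\int_0^{\ell}u(t,x,y)\,dt,\qquad\xi=x+\eps\Phi_\eps(x,y).
\]

\begin{lemma}\label{lem:corr}
We have
\[
|\xi-x|\le C(|z|+\eps^{3/4}),\qquad|\cG\xi-\bar f(\xi)|\le C(\eps^{3/4}+\eps|y|^2).
\]
The martingale parts of $d\xi_t$ and $dZ_t$ are $\sqrt\eps\sum_kS_k\,dW^k$ and $\sqrt\eps\sum_k\sigma_k\,dW^k$, where $S_k=D_y\Phi_\eps\,\sigma_k$ and $|S_k|+|\sigma_k|\le C(1+|y|)$.
\end{lemma}

\begin{proof}
By \eqref{eq:u}, $|\Phi_\eps|+|D_x\Phi_\eps|\le C(\ell+|y|)$ and $|D_y\Phi_\eps|\le C$. Since $\cL_x\Phi_\eps=u(\ell,\cdot)-f$,
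\[
\cG\xi=u(\ell,\cdot)+\eps D_x\Phi_\eps\,f+\dot\eps\big(\Phi_\eps-\beta^{-1}u(\ell,\cdot)\big).
\]
Using \eqref{eq:u}, $|\dot\eps|\le C_0\eps$ and the Lipschitz continuity of $\bar f$, we get
\[
|\cG\xi-\bar f(\xi)|\le C\eps(1+\ell+|y|)(1+|y|)\le C\eps(1+\ell^2+|y|^2).
\]
It remains to note that $\eps(1+\ell^2)\le C\eps^{3/4}$.
\end{proof}

We say that $w\in C^2(\R^{d_2})$ has \emph{order} $p\ge2$ if $|D^iw|\le C(1+|y|)^{p-i}$ for $i=0,1,2$. For such $w$ and any $x^*$, Assumptions~\ref{assu:coeff} and~\ref{assu:eps} give
\begin{align}\label{eq:freeze}
\big|\cG(\eps^pw)-\eps^{p-1}\cL_{x^*}w\big|\le C\eps^{p-1}(|x-x^*|+\eps)(1+|y|^p).
\end{align}

\begin{lemma}\label{lem:spread}
Fix $x$ and $\rho>0$. Let $\psi\ge0$ be continuous and positive at some point of the support of $\mu_x$. Then there are $v\in C_b^2(\R^{d_2})$ and $c>0$ with $\psi+\cL_xv\ge\psi/2+c\mathbf 1_{\{|y|\le\rho\}}$.
\end{lemma}

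\begin{proof}
Take $\psi_0\in C_c^\infty$ with $0\le\psi_0\le\psi/2$ and $\mu_x(\psi_0)>0$, and let $v=\int_0^TP_t^x\psi_0\,dt$. The coefficients have bounded $y$-derivatives, so $v\in C_b^2$ and $\cL_xv=P^x_T\psi_0-\psi_0$. For large $T$, \eqref{eq:mix} gives $P^x_T\psi_0\ge\mu_x(\psi_0)/2$ on $\{|y|\le\rho\}$.
\end{proof}

\subsection{Homogeneous eigenfunctions without ellipticity}
In this subsection $x$ is a fixed bursting point, which we drop from the notation. Smooth eigenfunctions for moment Lyapunov exponents are classical under a H\"ormander condition \cite{AOP86}. We use instead the integral representation known from products of random matrices \cite{GL16}, which is automatically $C^2$ for $p\ge2$.

\begin{lemma}\label{lem:eigen}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $p\ge2$ there is $h_p\in C^2(\R^{d_2})$, homogeneous of degree $p$ and positive away from $0$, with $|\cL h_p-\Lambda(p)h_p|\le C(1+|y|)^{p-1}$.
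\item[(ii)] If $F\mathbf M_ty=0$ almost surely for all $t$, then $y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\ne\R^{d_2}$ be a subspace such that $\mathbf M_ty\in E$ almost surely for all $y\in E$ and $t\ge0$. The drift and the martingale part of $\mathbf M_ty$ then vanish modulo $E$. Evaluating at $t=0$ shows that $E$ is invariant under $A$ and all $B_k$. Hence $E=\{0\}$.

The vectors $y$ in (ii) form a subspace of $\ker F$, and this subspace has the above property by the Markov property. This proves (ii).

For (i), let $\mathcal H$ be the set of functions $h(y)=\int|\langle y,v\rangle|^p\,\pi(dv)$, where $\pi$ is a probability measure on the unit sphere. These functions are $C^2$ and all have the same spherical mean. Their restrictions to the sphere form a compact convex set in the uniform norm. The function
\[
\Pi_th(y):=\E h(\mathbf M_ty)=\int\E|\langle y,\mathbf M_t^\top v\rangle|^p\,\pi(dv)
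\]
is a positive multiple of an element of $\mathcal H$. Schauder's theorem, applied to the normalized map, gives for each $j$ an eigenfunction of $\Pi_{2^{-j}}$ in $\mathcal H$. A limit point $h$ of these is an eigenfunction of $\Pi_t$ for all dyadic $t$. By continuity and the semigroup property, $\Pi_th=e^{\gamma t}h$ for some $\gamma\in\R$ and all $t$.

The zero set of $h$ is the subspace $(\operatorname{supp}\pi)^\perp\neq\R^{d_2}$. Since $h\geq0$ and $\Pi_th=e^{\gamma t}h$, it is almost surely preserved by $\mathbf M_t$, so it equals $\{0\}$. Thus $h$ is comparable to $|y|^p$, and $\gamma=\Lambda(p)$. Differentiating at $t=0$ gives
\[
\langle Ay,\nabla h\rangle+\frac12\sum_kD^2h(B_ky,B_ky)=\Lambda(p)h .
\]
The bounded remainders in $g$ and $\sigma_k$ contribute at most $C(1+|y|)^{p-1}$ to $\cL h$.
\end{proof}

\begin{lemma}\label{lem:w}
Let $0<\delta<\min(1,\alpha-2)$ and $w^+=h_\alpha+h_{\alpha-\delta}$. There is a function $w^-$ of order $\alpha$ such that, on all of $\R^{d_2}$,
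\[
\cL w^+\le C-c(1+|y|)^{\alpha-\delta},\qquad\cL w^-\ge c(1+|y|)^{\alpha-\delta}.
\]
Moreover, for $p>0$, $\int|y|^p\,d\mu<\infty$ if and only if $p<\alpha$.
\end{lemma}

\begin{proof}
We have $\Lambda(\alpha)=0>\Lambda(\alpha-\delta)$. Lemma~\ref{lem:eigen} gives the bound for $w^+$. It also shows that $w=h_\alpha-h_{\alpha-\delta}$ satisfies $\cL w\ge c|y|^{\alpha-\delta}$ outside some ball. Let $\chi$ be smooth, convex and non-decreasing, zero up to the maximum of $w$ on this ball, and eventually of slope one. Then $\psi=\cL(\chi\circ w)\ge\chi'(w)\cL w$ is non-negative, and $\psi\ge c|y|^{\alpha-\delta}$ outside a ball of some radius $\rho$. As the support of $\mu$ is unbounded, Lemma~\ref{lem:spread} applies, and we take $w^-=\chi\circ w+v$.

For $2\le p<\alpha$ we have $\cL h_p\le C-ch_p$, so the $p$-th moment is finite. If the moment of order $\alpha$ were finite, then $w^-$ would be $\mu$-integrable, and $P_1w^->w^-$ would contradict invariance.
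\end{proof}

\subsection{Controllability}\label{sec:control}
We use one half of the Stroock--Varadhan support theorem \cite{SV72}. Write an SDE in Stratonovich form and replace the noise by a piecewise constant control. Then every uniform neighborhood of the resulting path on a bounded time interval has positive probability. By localization, this applies to all equations in this paper. Note that the control $s/h$ in the $k$-th component, applied for a time $h\to0$, produces the time-$s$ flow of the $k$-th diffusion field, for any $s\in\R$.

\begin{lemma}\label{lem:control}
Let Assumption~\ref{assu:global} hold.
\begin{enumerate}
\item[(i)] Every equilibrium is bursting.
\item[(ii)] Started in $(x,z)$ with $z\ne0$, the solution of \eqref{eq:burst} hits every non-empty open set with positive probability.
\item[(iii)] Let $x^*$ be an equilibrium that is not a sink. There is a continuous $\psi\ge0$, positive at some point of the support of $\mu_{x^*}$, such that the unstable components of the $S_k$ satisfy $\sum_k|(S_k)_u|^2\ge\psi(y)$ whenever $|x-x^*|$ and $\eps$ are small.
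\end{enumerate}
\end{lemma}

\begin{proof}
(i): Transitivity excludes common invariant subspaces, and Assumption~\ref{assu:global}(iii) gives $F\neq0$. By transitivity and the support theorem, $\P(|\mathbf M_1v|>2)>0$ for every unit vector $v$. By lower semicontinuity, this probability is at least some $c>0$ on the whole sphere. Hence $\Lambda(p)\ge\log(c2^p)$, and $\alpha<\infty$.

(ii): The control system is $\dot x=F(x)z$, $\dot z=(A-\frac12\sum_kB_k^2+\sum_kv_kB_k)(x)\,z$, with controls $v_k$. It preserves $\{z\ne0\}$, and approximate reachability is a transitive relation. Large controls move $z$ along the group of Assumption~\ref{assu:global}(ii) while $x$ stays fixed in the limit. So $(x,z)$ approximately reaches all of $\{x\}\times\R^{d_2}$. From $(x,v/h)$, the zero control applied for time $h$ leads to a point $(x_h,z_h)$ with $z_h\neq0$. As $h\to0$, $x_h$ converges to the image $x'$ of $x$ under the time-one flow of $F(\cdot)v$. Hence all of $\{x'\}\times\R^{d_2}$ is approximately reachable. Assumption~\ref{assu:global}(iii) finishes the proof.

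(iii): Evaluate all coefficients at $x^*$. Since $\bar f(x^*)=0$, the integral $\Phi(y)=\int_0^\infty u(t,x^*,y)\,dt$ converges. By \eqref{eq:u}, $D_y\Phi_\eps(x,\cdot)\to D\Phi$ locally uniformly as $(\eps,x)\to(0,x^*)$. So it suffices to show that the functions $D\Phi_u\,\sigma_k$ do not all vanish on the support of $\mu_{x^*}$.

The matrix $A$ is invertible by dissipativity. The function $\phi=f-FA^{-1}g$ is bounded and Lipschitz, and $\mu_{x^*}(\phi)=0$ because $\mu_{x^*}(g)=0$ by stationarity. Thus $|P_t\phi(y)|\le C\min(1,e^{-\beta t}(1+|y|))$. Since $\int_0^TP_tg(y)\,dt=\E\hat Y_T^{x^*,y}-y$, we obtain
\[
\Phi(y)=-FA^{-1}y+O(\log(2+|y|)).
\]
The support of $\mu_{x^*}$ is closed and is preserved by the frozen SDE. By the support theorem, it is preserved by the flows of the $\sigma_k$. Suppose that all $D\Phi_u\,\sigma_k$ vanish on it. Then $\Phi_u$ is constant along these flows within the support. Take $y_j$ in the support with $|y_j|\to\infty$ and $y_j/|y_j|\to v$. After rescaling by $|y_j|$, the flows of the $\sigma_k$ converge to $e^{sB_k}$. So the linear map $(FA^{-1}\cdot)_u$ is constant on the group orbit of $v$, which is $\R^{d_2}\setminus\{0\}$. It therefore vanishes, contrary to Assumption~\ref{assu:global}(iii).
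\end{proof}

\subsection{Construction of the test functions}\label{sec:barrier}
Perturbing a homogeneous martingale by nearby powers is in the spirit of \cite{BS88,FK23}. The difficulty here is that $h_\alpha$ belongs to the single point $x^*$, while $\alpha$ varies in every neighborhood of it. This creates an error of size $\eps^{-1}|x-x^*||z|^\alpha$, which no other power of $|z|$ can absorb on its own. We absorb it into the dissipation of a high power of a joint Lyapunov function for both variables. Part (b) is a variant of the usual second-moment argument at unstable points; compare \cite{Pem90}.

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
(a): Recall that $x^*=0$. Put
\[
R^2=|\xi|^2+K|z|^2,\qquad\delta=\frac{\alpha-2}{2(m-2)}\in\big(0,\min(\tfrac14,\alpha-2)\big),
\]
where $K\ge1$ is fixed below. We take $r_0$ and $\eps_0$ so small that $R\le1$ and $\langle\xi,\bar f(\xi)\rangle\le-\lambda|\xi|^2$.

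\underline{The joint Lyapunov function:}
By Lemma~\ref{lem:corr}, \eqref{eq:second} and Young's inequality,
\[
\cG R^2\le-\lambda|\xi|^2+C\eps(1+|y|^2)+K\eps(C-\beta|y|^2).
\]
The quadratic variation of $R^2$ grows at rate at most $C(|\xi|^2+K^2|z|^2)\,\eps(1+|y|^2)$. Hence, with $C_2$ independent of $K$,
\[
\cG R^m\le\frac m2R^{m-2}\Big(-\lambda|\xi|^2+K\eps(C-\beta|y|^2)+C_2\Big(1+\frac{K^2|z|^2}{R^2}\Big)\eps(1+|y|^2)\Big).
\]
Fix $K$ with $\beta K\ge2C_2+2$. The ratio $K^2|z|^2/R^2$ is always at most $K$, and it is at most $1$ unless $R<K|z|$. Since $\eps|y|^2=|z|^2/\eps$, it follows that
\[
\cG R^m\le\frac m2R^{m-2}\big(-\lambda|\xi|^2-2\eps^{-1}|z|^2+C\eps\big)+C\eps^{-1}|z|^m .
\]
Now $\lambda|\xi|^2+\eps^{-1}|z|^2\ge cR^2$, and Young's inequality gives
\begin{align}\label{eq:Rm}
\cG R^m\le-cR^m-\eps^{-1}R^{m-2}|z|^2+C\eps^{-1}|z|^m+C\eps^{m/2}.
\end{align}

Next, $\Lambda(\alpha+\delta)>0$. Lemma~\ref{lem:eigen} and \eqref{eq:freeze} show that, for small $r_0$ and $\eps_0$,
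\[
\cG\big(h_{\alpha+\delta}(z)\big)\ge c\,\eps^{-1}|z|^{\alpha+\delta}-C\eps^{\alpha+\delta-1}.
\]
Since $m>\alpha+\delta$ and $m/2=\alpha+1$, the function $H=R^m-h_{\alpha+\delta}(z)$ satisfies, by \eqref{eq:Rm} and after reducing $r_0$,
\begin{align}\label{eq:H}
\cG H\le-cR^m-c\,\eps^{-1}\big(R^{m-2}|z|^2+|z|^{\alpha+\delta}\big)+C\eps^{\alpha+\delta-1}.
\end{align}

\underline{The error from freezing the index:}
Let $w^\pm$ be given by Lemma~\ref{lem:w} at $x^*$. By Lemma~\ref{lem:corr}, $|x|+|z|\le C(R+\eps^{3/4})$. So \eqref{eq:freeze} gives
\[
\big|\cG(\eps^\alpha w^\pm)-\eps^{\alpha-1}\cL_{x^*}w^\pm\big|\le C\eps^{\alpha-1}\big(R+\eps^{3/4}+\eps^{3/4}|y|^\alpha\big)+C\eps^{-1}R|z|^\alpha .
\]
As $|y|\le1/\eps$, we have $\eps^{3/4}|y|^\alpha\le\eps^{1/2}|y|^{\alpha-\delta}$. For the last term we use
\[
R|z|^\alpha\le R^{m-1}|z|^2+|z|^{\alpha+2\delta}.
\]
This is obvious if $R\le|z|^{2\delta}$. Otherwise it follows from $|z|^{\alpha-2}\le R^{(\alpha-2)/(2\delta)}=R^{m-2}$. Consequently,
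\begin{align}\label{eq:err}
\big|\cG(\eps^\alpha w^\pm)-\eps^{\alpha-1}\cL_{x^*}w^\pm\big|\le\omega\Big(\eps^{\alpha-1}(1+|y|)^{\alpha-\delta}+\frac{R^{m-2}|z|^2+|z|^{\alpha+\delta}}{\eps}\Big),
\end{align}
where $\omega$ can be made arbitrarily small by reducing $r_0$ and $\eps_0$.

\underline{Conclusion:}
Define $V^\pm=\eps^\alpha w^\pm(y)\pm H$. The bounds on $\cG V^\pm$ follow from Lemma~\ref{lem:w}, \eqref{eq:H} and \eqref{eq:err}. For small $z$ we have $\eps^\alpha w^+(y)\ge h_\alpha(z)\ge h_{\alpha+\delta}(z)$, so $V^+\ge R^m$. The remaining bound follows from $|\eps^\alpha w^\pm|\le C(\eps+|z|)^\alpha$ and $|R-|x||\le C(|z|+\eps^{3/4})$.

(b): Take $\psi$ from Lemma~\ref{lem:control}(iii). Choose $\rho$ such that $\cL_{x^*}|y|^2\le-\frac\beta2(1+|y|^2)$ for $|y|\ge\rho$, and take $v$ from Lemma~\ref{lem:spread}. For small $\eta>0$, the function $w=v-\eta|y|^2$ has order $2$ and satisfies $\psi+\cL_{x^*}w\ge c_1(1+|y|^2)$ for some $c_1>0$.

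For $\vartheta\in(0,1)$, let $Q(x)=|x_u|^2-\vartheta|x_s|^2$ and $V=Q(\xi)+\eps^2w(y)$. Near $0$ we have $\langle\nabla Q(x),\bar f(x)\rangle\ge\vartheta\lambda|x|^2$. By Lemma~\ref{lem:corr},
\[
\cG Q(\xi)\ge\vartheta\lambda|\xi|^2-C|\xi|(\eps^{3/4}+\eps|y|^2)+\eps\psi(y)-C\vartheta\eps(1+|y|^2).
\]
Young's inequality and \eqref{eq:freeze} give
\[
\cG V\ge\eps(1+|y|^2)\Big(c_1-C\big(\vartheta+|\xi|+|x|+\vartheta^{-1}\eps^{1/2}\big)\Big),
\]
with $C$ independent of $\vartheta$. Choose first $\vartheta$ small, and then $r_0$ and $\eps_0$. The bound on $V-Q(x)$ follows from Lemma~\ref{lem:corr}.
\end{proof}

\subsection{Approximation and recurrence}

\begin{lemma}\label{lem:approx}
Let $O$ be an open set of states and let $(x,z)$ be a state. Suppose that the solution of \eqref{eq:burst} from $(x,z)$ hits $O$ with positive probability, or that $z=0$ and $(\mathbf x_t(x),0)\in O$ for some $t\ge0$. Then there are $\eta,T>0$ such that $\P(T_O\le T)\ge\eta$ whenever $\eps_0\le\eta$ and the initial state is within distance $\eta$ of $(x,z)$.
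\end{lemma}

\begin{proof}
Let $\eps_0\to0$ and $(X_0,Z_0)\to(x,z)$. In the fast time $s=\int_0^t\eps_r^{-1}dr\ge t$, the state solves
\[
dX=\eps f\,ds,\qquad dZ=(\eps g+\dot\eps Z)\,ds+\sum_k\eps\sigma_k\,d\widetilde W^k
\]
with a Brownian motion $\widetilde W$. These coefficients differ from those of \eqref{eq:burst} by at most $C\eps_0(1+|Z|)$, and the latter are locally Lipschitz and of linear growth. After stopping on large balls, the BDG inequality and Gr\"onwall's lemma show that the state converges in law to the solution of \eqref{eq:burst}, uniformly on bounded intervals of fast time. Visiting $O$ during such an interval is an open condition on the path. This settles the first case.

In the second case, \eqref{eq:second} gives
\[
\E|Z_t|^2+\beta\,\E\int_0^t\eps_r|Y_r|^2dr\le|Z_0|^2+C\eps_0t\to0 .
\]
So the drift error and the martingale part of $\xi$ in Lemma~\ref{lem:corr} tend to zero in $L^1$ on $[0,t]$. By Gr\"onwall's lemma, $\E|\xi_t-\mathbf x_t(x)|\to0$. Hence $(X_t,Z_t)\to(\mathbf x_t(x),0)$ in probability.
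\end{proof}

\begin{lemma}\label{lem:rec}
Let Assumption~\ref{assu:global}(i) hold. There are $\nu>0$ and a compact set $\cK$ of states, containing $(x^*,0)$ in its interior for every equilibrium $x^*$, with the following property. Let $T(t)$ be the first visit to $\cK$ at or after time $t$, and let $u_0=1+|X_0|+|Z_0|^2$. If $\eps_0$ is small, then for all $t\ge0$ and $M\ge1$,
\[
\E[T(t)-t]\le C(u_0+t),\qquad\P(T(t)>t+M)\le Cu_0^{1+\nu}M^{-\nu}.
\]
\end{lemma}

\begin{proof}
Let $U=(1+|\xi|^2)^{1/2}+K|z|^2$, and let $\Gamma$ be the rate of its quadratic variation. By Lemma~\ref{lem:corr}, $\Gamma\le CKU\eps(1+|y|^2)$ for $K\geq1$. Choose first $K$ large and then $\nu$ small. Lemma~\ref{lem:corr} and \eqref{eq:second} give
\[
\cG U+\frac{\nu\Gamma}{2U}\le\frac{\langle\xi,\bar f(\xi)\rangle}{(1+|\xi|^2)^{1/2}}-\frac{|z|^2}\eps+C\eps^{3/4}.
\]
The right-hand side is bounded above, so $\E U_t\le U_0+Ct$ and $\E U_t^{1+\nu}\le e^{Ct}U_0^{1+\nu}$. For large $\rho$ and small $\eps_0$, it is at most $-c$ outside $\cK=\{|x|\le\rho,\,|z|\le1\}$. Hence $U_t+ct$ and $(U_t+ct)^{1+\nu}$ are supermartingales up to time $T(0)$, and
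\[
\E[T(0)]\le CU_0,\qquad\E[T(0)^{1+\nu}]\le CU_0^{1+\nu}.
\]
Since $U_0\le Cu_0$, the first claim follows from the Markov property at time $t$.

Now suppose that $T(t)>t+M$. Either $T(0)>t+M$, or the last visit to $\cK$ before $t$ lies in $[t-j-1,t-j)$ for some integer $j\ge0$. In the latter case, apply the strong Markov property at the first visit to $\cK$ in this interval. The conditional expectation of $U_{t-j}^{1+\nu}$ is then at most $C$. So $\cK$ is avoided during $[t-j,t+M]$ with conditional probability at most $C(j+M)^{-1-\nu}$. Summing over $j$ gives the second claim.
\end{proof}

\end{document}
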